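\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cR}{\mathcal{R}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{ass}{Assumption}

\title{Ergodicity and Exponential Convergence for\\ a Smooth Deterministic Sampler}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deterministic thermostats, energy-sampling dynamics and mixed variational flows all sample by running a smooth, noise-free dynamics that preserves the target. Their correctness rests on ergodicity, which has been assumed rather than proved, and which sometimes fails. We introduce the \emph{chaotic isokinetic sampler} (CIS), a single diffeomorphism that alternates an ODE driven by the gradient of the log-density with kicks from an autonomous chaotic map. We prove three things. (i) CIS preserves the target exactly and is mixing. After an explicit change of variables, this holds for every positive $C^3$ density on $\R^d$. (ii) If the log-density has bounded derivatives and the target satisfies a Poincar\'e inequality, the law of the sample converges exponentially in $\chi^2$-divergence. The rate has no explicit dependence on the dimension, and is within a universal constant of what independent random kicks could achieve. (iii) For smooth strongly log-concave targets with condition number $\kappa$, the relaxation time is $O(\kappa^2d)$. The map does not depend on the accuracy or the horizon. We also bound the error caused by integrating the ODE numerically.
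\end{abstract}

\section{Introduction}

A basic task in Bayesian inference and generative modeling is to sample from a density
\begin{equation}
p(x)\propto e^{-U(x)},\qquad x\in\R^d,
\end{equation}
given access to $\nabla U$. Markov chain methods do so by injecting fresh noise at every step. A \emph{deterministic sampler} instead adds finitely many auxiliary variables to $x$ and iterates one invertible map,
\begin{equation}
w_{n+1}=T(w_n),\qquad n=0,1,2,\dots,
\end{equation}
which preserves a probability measure $\nu$ with $x$-marginal $p$. Only $w_0$ is random. Examples, in discrete or continuous time, are the Nos\'e--Hoover thermostat \cite{nose,hoover}, deterministic versions of MCMC \cite{murray,neal}, and energy-sampling Hamiltonian dynamics \cite{esh}. One reason to remove the noise is that the density of $w_n$ becomes computable. Mixed variational flows (MixFlows) \cite{mixflows} use this to do variational inference with the mixture
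\begin{equation}\label{eq:mixflow}
\bar q_n=\frac1n\sum_{j=0}^{n-1}T^j_\#q_0 ,
\end{equation}
where $q_0$ is the law of $w_0$ and $\#$ denotes pushforward.

Invariance of $\nu$ does not make these methods correct; the dynamics must also be ergodic. This property is usually taken as a hypothesis, as discussed in \cite{tupper}, \cite{esh} and \cite[Section 4.3]{mixflows}. It can fail: the Nos\'e--Hoover dynamics with a large thermostat mass is not ergodic for a one-dimensional Gaussian \cite{llm}. The usual remedy is to put randomness back \cite{lnt,mchmc}. Xu and Campbell \cite[Section 2.1]{xc} point out the lack of a general construction of ergodic, measure-preserving maps for continuous targets. Their own guarantees either assume ergodicity or use a stored sequence of independent random parameters. This leaves the following question.

\begin{quote}
\emph{Is there a smooth deterministic dynamics, built from $\nabla U$, that preserves a general target exactly and is provably ergodic? Can it converge as fast as its randomized counterpart?}
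\end{quote}

Two shortcuts do not answer it. Conjugating a known ergodic map by a transport to $p$ presupposes a solution of the sampling problem. Reading independent bits off the digits of a real number gives a discontinuous map. Moreover, a smooth finite-dimensional system cannot emit arbitrarily many independent variables with densities, so it cannot simply reproduce the noise of a Markov chain.

Dynamical systems theory gives partial answers. Homogenization shows that a chaotic driver imitates noise as the separation of time scales tends to infinity \cite{ms,gm}, but it does not give exact sampling at a fixed separation. On compact manifolds, ergodicity of conservative partially hyperbolic maps follows from accessibility and center bunching, without a rate \cite{bw}. Mixing rates are known for compact group extensions \cite{dolgopyat} and for some two-dimensional fast--slow maps \cite{dl}. A sampler needs a prescribed invariant measure, a noncompact space on which the motion is not isometric, and constants that are controlled in high dimension.

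We answer both parts of the question affirmatively, using a map that we call the \emph{chaotic isokinetic sampler} (CIS). Our contributions are the following.
\begin{itemize}
\item We prove that CIS is mixing whenever $U$ has bounded derivatives (Theorem~\ref{thm:erg}). This gives MixFlows that converge without an ergodic hypothesis, and an ergodic deterministic thermostat (Corollary~\ref{cor:ode}).
\item Under a Poincar\'e inequality, we prove exponential convergence of the sample and an $O(1/n)$ bound for the MixFlow, both in $\chi^2$-divergence (Theorem~\ref{thm:rate}). Removing the noise costs at most a universal constant in the relaxation time.
\item We extend ergodicity to every positive $C^3$ density, and the rates to strongly log-concave targets (Theorem~\ref{thm:general}). We also bound the effect of numerical integration (Proposition~\ref{prop:euler}).
\end{itemize}

To our knowledge, these are the first such guarantees for a smooth, exactly invariant, deterministic sampler. As in the analysis of ideal Hamiltonian Monte Carlo, exact invariance refers to the exact solution of an ODE in real arithmetic. We have not optimized constants, and we make no claim about practical performance.

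\section{Preliminaries and Technical Background}

\textbf{Notation.} We write $\T=\R/2\pi\mathbb Z$, and every torus carries its uniform probability measure. The Euclidean norm is $|\cdot|$ and $D$ denotes the Jacobian. For matrices and tensors, $\|\cdot\|$ is the operator norm. The letters $c,C$ denote positive universal constants that may change from line to line. For probability measures, $\chi^2(q\|p)=\int(dq/dp-1)^2dp$, and $\mathrm{TV}$ is the total variation distance.

\medskip\noindent\textbf{Ergodicity and mixing.} A $\nu$-preserving map $T$ is \emph{ergodic} if every invariant set has measure $0$ or $1$. It is \emph{mixing} if
\[
\int(\varphi\circ T^n)\,g\,d\nu\to\int\varphi\,d\nu\int g\,d\nu\qquad\text{for all }\varphi,g\in L^2(\nu).
\]
Mixing implies ergodicity. If $T$ is ergodic and $g\in L^1(\nu)$, Birkhoff's theorem gives $\frac1n\sum_{j<n}g\circ T^j\to\int g\,d\nu$ almost everywhere and in $L^1(\nu)$.

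\medskip\noindent\textbf{Poincar\'e inequalities.} The Poincar\'e constant $C_P\in(0,\infty]$ of $p$ is the smallest constant such that $\mathrm{Var}_p(g)\le C_P\int|\nabla g|^2dp$ on the weighted Sobolev space $H^1(p)$. If $\nabla^2U\succeq mI$, then $C_P\le1/m$ \cite{bl}. The torus $\T^d$ has Poincar\'e constant $1$.

\medskip\noindent\textbf{Isokinetic dynamics.} Attach an angle $\theta_i$ to each coordinate $x_i$. Let $z=(x,\theta)\in Z=\R^d\times\T^d$ and $\mu=p\otimes\mathrm{Unif}(\T^d)$. Consider the ODE
\begin{equation}\label{eq:flow}
\dot x_i=\cos\theta_i,\qquad \dot\theta_i=\partial_iU(x)\sin\theta_i,\qquad i=1,\dots,d.
\end{equation}
This is a coordinatewise form of the isokinetic dynamics of \cite{minary,esh}. It preserves $\mu$, because
\[
\partial_{x_i}(e^{-U}\cos\theta_i)+\partial_{\theta_i}(e^{-U}\partial_iU\sin\theta_i)=0 .
\]
On its own it need not be ergodic: for $d=1$ it conserves $e^{-U(x)}\sin\theta$.

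\medskip\noindent\textbf{A chaotic map of the three-torus.} The linear map
\[
M(y_1,y_2,y_3)=(y_2,\;y_3,\;y_1-y_2)
\]
has determinant one, so it is a measure-preserving automorphism of $\T^3$. Its eigenvalues are the roots of $\zeta^3+\zeta-1$, with eigenvectors $(1,\zeta,\zeta^2)$. There is a real root $\zeta_-\approx0.68$, and a complex pair $\zeta_+,\bar\zeta_+$ with $|\zeta_+|=\zeta_-^{-1/2}\approx1.21$. Hence $M^r$ expands a plane by the factor
\[
N=|\zeta_+|^r
\]
and contracts a line by the factor $N^{-2}$. We will use the fact that the contraction is stronger than the expansion. We also use the classical fact that a toral automorphism with no eigenvalue of modulus one is mixing.

\section{The Chaotic Isokinetic Sampler (CIS)}

The state is $w=(y,x,\theta)\in W=Y\times Z$, where $Y=(\T^3)^d$ holds one driver $y_i=(y_{i1},y_{i2},y_{i3})$ per coordinate. Let $\nu=\mathrm{Unif}(Y)\otimes\mu$. The parameters are a flow time $h>0$, a kick amplitude $\Omega\ge1$ and an integer $r\ge1$. With $\Phi$ the time-$h$ map of \eqref{eq:flow}, one step $T(y,x,\theta)=(y',x',\theta')$ is
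\begin{equation}\label{eq:cis}
\left\{
\begin{aligned}
y_i'&=M^ry_i,\\
(x',\tilde\theta)&=\Phi(x,\theta),\\
\theta_i'&=\tilde\theta_i+\Omega\cos y'_{i1}.
\end{aligned}\right.
\end{equation}
We first work under the following assumption, which Section~\ref{sec:general} removes.

\begin{ass}\label{ass}
The potential $U$ is $C^3$ and $e^{-U}$ is integrable. At every point, $\max_i|\partial_iU|\le L_1$, $\|\nabla^2U\|\le L_2$ and $\|\nabla^3U\|\le L_3$.
\end{ass}

Each line of \eqref{eq:cis} is then invertible and preserves $\nu$. So $T$ is a $\nu$-preserving $C^2$ diffeomorphism, and it is $C^\infty$ if $U$ is. We call the parameters \emph{admissible} if
\begin{equation}\label{eq:adm}
h\le\frac{c_0}{\max\{L_1,\sqrt{L_2}\}},\qquad \Omega\ge C_0d^{10},\qquad N\ge C_0B\sqrt d\,\Omega^2,\qquad\text{where } B=1+h^3L_3 .
\end{equation}
The universal constants $c_0,C_0$ are fixed in Appendix~\ref{app:diss}. The smallest admissible $r$ is $O(\log(2dB))$. Neither the driver nor the kick evaluates $\nabla U$. Condition \eqref{eq:adm} does not involve the Poincar\'e constant, the accuracy or the number of steps.

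\section{Theoretical Analysis}

We treat ergodicity in Section~\ref{sec:erg}, rates in Section~\ref{sec:rate}, and general targets and numerical integration in Section~\ref{sec:general}. The proofs are in the Appendix.

\subsection{Ergodicity of CIS}\label{sec:erg}

Our first result needs neither convexity nor isoperimetry.

\begin{theorem}[Ergodicity]\label{thm:erg}
Under Assumption~\ref{ass} and for admissible parameters, $T$ is mixing with respect to $\nu$. In particular:
\begin{enumerate}
\item[(i)] for every $g\in L^1(p)$ and almost every $w_0$, we have $\frac1n\sum_{j<n}g(x_j)\to\int g\,dp$;
\item[(ii)] for every $q_0\ll\nu$, the MixFlow \eqref{eq:mixflow} satisfies $\mathrm{TV}(\bar q_n,\nu)\to0$.
\end{enumerate}
\end{theorem}

The construction can also be written as one autonomous ODE. Let $\mathcal Y$ be the compact manifold obtained from $Y\times[0,1]$ by gluing $(y,1)$ to $((M^ry_i)_i,0)$. Let $b_1,b_2$ be smooth probability densities with supports in $(0,\frac12)$ and $(\frac12,1)$, respectively.

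\begin{corollary}[An ergodic deterministic thermostat]\label{cor:ode}
Under the hypotheses of Theorem~\ref{thm:erg}, the flow on $\mathcal Y\times Z$ given by
\[
\dot y=0,\quad \dot s=1,\quad \dot x_i=hb_1(s)\cos\theta_i,\quad
\dot\theta_i=hb_1(s)\,\partial_iU(x)\sin\theta_i+\Omega b_2(s)\cos y_{i1}
\]
preserves $\mathrm{Unif}(\mathcal Y)\otimes\mu$ and is ergodic.
\end{corollary}

\subsection{Convergence Rates of CIS}\label{sec:rate}

For $g\in H^1(p)$, put $\|g\|_h^2=\mathrm{Var}_p(g)+h^2\int|\nabla g|^2dp$. We start from the law $q_0$ under which $x_0$ has density $\rho$ with respect to $p$, while $(y_0,\theta_0)$ is uniform and independent of $x_0$.

\begin{theorem}[Exponential convergence]\label{thm:rate}
Let Assumption~\ref{ass} hold, let the parameters be admissible, and suppose $C_P<\infty$. There is $\tau\le C(1+C_P/h^2)$ such that, for all $n\ge1$, all densities $\rho\in H^1(p)$ and all $g\in H^1(p)$,
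\begin{align}
\chi^2\big(\mathrm{Law}(x_n)\,\|\,p\big)&\le e^{-n/\tau}\,\|\rho\|_h^2,\label{eq:r1}\\
\chi^2(\bar q_n\,\|\,\nu)&\le \frac{6\tau}{n}\,\|\rho\|_h^2,\label{eq:r2}\\
\E_{w_0\sim\nu}\Big(\frac1n\sum_{j<n}g(x_j)-\int g\,dp\Big)^2&\le\frac{6\tau}{n}\,\|g\|_h^2.\label{eq:r3}
\end{align}
\end{theorem}

Thus one fixed map drives the error to zero at a geometric rate. The divergence of the full state $w_n$ from $\nu$ is constant in $n$, since $T$ is invertible and preserves $\nu$. This is why \eqref{eq:r1} concerns a marginal and \eqref{eq:r2} a time average.

For comparison, consider the Markov chain on $\R^d$ that draws $\theta$ afresh and uniformly before each application of $\Phi$. It is reversible, because adding $\pi$ to every angle reverses \eqref{eq:flow}. By stationarity and Cauchy--Schwarz, its Dirichlet form satisfies
\[
\tfrac12\E\big(g(x')-g(x)\big)^2\le\tfrac{h^2}2\int\Big(\sum_i\cos\theta_i\,\partial_ig\Big)^2d\mu=\tfrac{h^2}4\int|\nabla g|^2dp .
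\]
Its relaxation time is therefore at least $\max\{\frac12,4C_P/h^2\}$, and $\tau$ exceeds this by at most a universal factor.

The proof rests on the following observation. The value of $x_n$ is exactly constant along certain curves through the earlier states, and these curves are close to the contracting lines of the driver. We may therefore average the density along them at each step without changing the law of $x_n$. The kick varies along each curve, so the average acts much like resampling $\theta$.

Averaging along stable directions and exploiting the resulting cancellation are ideas from hyperbolic dynamics \cite{dolgopyat,liverani,tsujii}. So is the use of strong contraction to make these directions differentiable \cite{butterley}. Our cancellation estimate is a form of velocity averaging \cite{glps}, and our energy functional is in the style of hypocoercivity \cite{villani}. The new ingredient is a dissipation inequality (Proposition~\ref{prop:diss}) in which every error term involves only derivatives of the density. Such errors vanish at equilibrium, so a finite separation of scales leaves no bias.

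\subsection{General Targets and Numerical Integration}\label{sec:general}

Assumption~\ref{ass} excludes Gaussian tails, but stretching the space restores it. Given a smooth diffeomorphism $\psi$ of $\R^d$, we run CIS in the variable $v=\psi^{-1}(x)$ with the potential
\[
U_\psi(v)=U(\psi(v))-\log\det D\psi(v).
\]
Expressed in the original variable, this is again a $\nu$-preserving diffeomorphism of $W$, which we denote by $T_\psi$.

\begin{theorem}[General targets]\label{thm:general}
Let $U\in C^3(\R^d)$, with $e^{-U}$ integrable.
\begin{enumerate}
\item[(i)] Let $\Gamma\ge1$ be any nondecreasing function with $\|\nabla^kU(x)\|\le\Gamma(|x|)$ for $k=1,2,3$, and set
\[
\psi(v)=\sum_{j\ge1}\frac{v}{\sqrt{R_j^2+|v|^2}},\qquad R_j=2^j\,\Gamma(j+2).
\]
Then $U_\psi$ satisfies Assumption~\ref{ass}. For parameters admissible for $U_\psi$, the conclusions of Theorem~\ref{thm:erg} hold for $T_\psi$.
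\item[(ii)] Suppose that $mI\preceq\nabla^2U\preceq LI$ with $m>0$, that $\nabla U(0)=0$, and that $\nabla^3U$ is bounded. Set $\kappa=L/m$ and
\[
\psi(v)=v\,(1+|v|^2/R^2)^{-1/4},\qquad R^2=8d/m .
\]
There are admissible parameters for $U_\psi$, with $h=c/(LR)$, for which \eqref{eq:r1}--\eqref{eq:r3} hold for $T_\psi$ with $\tau\le C\kappa^2d$.
\end{enumerate}
\end{theorem}

An envelope $\Gamma$ always exists, so part (i) covers every positive $C^3$ density. Finally, we replace the exact flow by a finite computation.

\begin{proposition}[Numerical integration]\label{prop:euler}
In the setting of Theorem~\ref{thm:rate}, replace $\Phi$ by $\ell\ge4$ explicit Euler steps of size $h/\ell$, and let $\tilde x_n$ be the resulting sample. Then
\[
\mathrm{TV}\big(\mathrm{Law}(\tilde x_n),p\big)\le e^{-n/(2\tau)}\|\rho\|_h+CnB^2\sqrt d\,\big(d+\|\rho\|_h\big)\Big(\frac1\ell+\frac\Omega N\Big).
\]
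\end{proposition}

Choosing $n$, then $\ell$ and $r$, gives accuracy $\varepsilon$ with a number of gradient evaluations polynomial in $d$, $B$, $\tau$, $\|\rho\|_h$ and $1/\varepsilon$. The discretized map is still a deterministic diffeomorphism, but it preserves $\nu$ only approximately.

\section{Conclusion}

We constructed a smooth deterministic sampler whose ergodicity can be proved for general targets. For potentials with bounded derivatives, it relaxes within a constant factor of its randomized counterpart. Our results do not decide the ergodicity of earlier schemes, such as Nos\'e--Hoover chains or the Hamiltonian MixFlow of \cite{mixflows}. It would be interesting to treat Gaussian momenta, which might improve the dependence on $d$ and $\kappa$ in Theorem~\ref{thm:general}(ii), and to bound the discretization error uniformly in time.

\newpage
\appendix
\begin{center}{\Large\bf Appendix}\end{center}

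\section{Overview}

\textbf{Organization.} Appendix~\ref{app:tech} bounds the derivatives of the flow and constructs the curves along which we average. Appendix~\ref{app:diss} proves the dissipation inequality. Appendix~\ref{app:main} deduces Theorems~\ref{thm:erg} and~\ref{thm:rate} and Corollary~\ref{cor:ode}. Appendices~\ref{app:general} and~\ref{app:euler} prove Theorem~\ref{thm:general} and Proposition~\ref{prop:euler}.

\medskip\noindent\textbf{Normalization.} Except in Appendix~\ref{app:general}, we divide $x$ and time by $h$. This replaces $U$ by $U(h\,\cdot)$ and makes $\Phi$ the time-one map. By \eqref{eq:adm},
\[
|\partial_iU|\le c_0,\qquad\|\nabla^2U\|\le c_0,\qquad\|\nabla^3U\|\le B,
\]
where we take $c_0\le1/3$. The Poincar\'e constant becomes $\Lambda=C_P/h^2$. Constants $C$ do not depend on $c_0$ or $C_0$.

\medskip\noindent\textbf{Notation.} For scalar or vector functions on $W$, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\nu)$. For a vector function $u$, put $\|u\|_{C^1}=\sup|u|+\sup\|Du\|$. Let $\mathcal C$ be the class of bounded real $C^1$ functions on $W$ with bounded derivatives. It is preserved by all the compositions and averages below.

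Let $A$ apply $M^r$ to each $y_i$, and let $\xi(y)=(0,(\Omega\cos y_{i1})_i)\in\R^d\times\R^d$. Then
\[
T=K\circ(A\times\Phi),\qquad K(y,z)=(y,z+\xi(y)).
\]
Let $e\in\R^{3d}$ consist of $d$ copies of $(1,\zeta_-,\zeta_-^2)$, so that $Ae=N^{-2}e$.

Let $\partial_i^+$ and $\tilde\partial_i^+$ be the derivatives in $y_i$ along the real and imaginary parts of $(1,\zeta_+,\zeta_+^2)$. Thus $\partial_i^+y_{i1}=1$ and $\tilde\partial_i^+y_{i1}=0$. We collect these $2d$ derivatives in $\nabla_+$. Composition with $A^{-1}$ multiplies the complex derivative $\partial_i^++\sqrt{-1}\,\tilde\partial_i^+$ by $\zeta_+^{-r}$, so
\begin{equation}\label{eq:expand}
\|\nabla_+(g\circ(A\times\Phi)^{-1})\|=N^{-1}\|\nabla_+g\| .
\end{equation}
We write $[G]=\|\nabla_zG\|+\|\nabla_+G\|$.

The operator $\Pi_i$ averages over $\theta_i$, and $\Pi$ averages over all of $\theta$. The Poincar\'e inequality on the torus gives
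\begin{equation}\label{eq:wirt}
\|G-\Pi_iG\|\le\|\partial_{\theta_i}G\|,\qquad\|G-\Pi G\|\le\|\nabla_\theta G\| .
\end{equation}
Finally, $\E_t$ denotes the uniform average over $t\in[0,2\pi]$.

\section{Additional Technical Background}\label{app:tech}

We lift $\Phi$ to $\R^{2d}$, where it commutes with translations of $\theta$ by $2\pi\mathbb Z^d$. Put $\Sigma=\mathrm{diag}(\sin\theta_i)$.

\begin{lemma}[Derivatives of the flow]\label{lem:flow}
\leavevmode
\begin{enumerate}
\item[(a)] $\|D\Phi^{\pm1}\|\le C$ and $\|D^2\Phi^{\pm1}\|\le CB$ at every point.
\item[(b)] For $\eta:W\to\R^{2d}$, the function $u(y,z)=\Phi^{-1}(\Phi(z)+\eta(y,z))-z$ satisfies $\|u\|_{C^1}\le CB\|\eta\|_{C^1}$.
\item[(c)] For $g\in\mathcal C$ and $f=g\circ(A\times\Phi)^{-1}$,
\[
\|\nabla_zf\|\le C\|\nabla_zg\|,\qquad\|\nabla_\theta f-\Sigma\nabla_xf\|\le\|\nabla_\theta g\|+Cc_0\|\nabla_zg\| .
\]
\end{enumerate}
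\end{lemma}

\begin{proof}
The vector field $V$ of \eqref{eq:flow} has Jacobian
\[
DV=\begin{pmatrix}0&-\Sigma\\ \Sigma\nabla^2U&\mathrm{diag}(\partial_iU\cos\theta_i)\end{pmatrix},
\]
so $\|DV\|\le2$. The coordinatewise product of vectors $a,b$ has norm at most $|a||b|$, so differentiating once more gives $\|D^2V\|\le CB$. Gr\"onwall's inequality for the first two variational equations proves (a).

For (b), we have $|u|\le C|\eta|$ and
\[
Du=\big(D\Phi^{-1}(\Phi(z)+\eta)-D\Phi^{-1}(\Phi(z))\big)D\Phi(z)\,dz+D\Phi^{-1}(\Phi(z)+\eta)\,D\eta .
\]
By (a), the norm of this is at most $CB|\eta|+C\|D\eta\|$.

For (c), each angle moves by at most $c_0$ in unit time. Along a trajectory, $DV$ therefore stays within $3c_0$ of the constant nilpotent matrix $\left(\begin{smallmatrix}0&-\Sigma\\0&0\end{smallmatrix}\right)$, with $\Sigma$ evaluated at the endpoint. By Gr\"onwall's inequality, $D\Phi$ is within $Cc_0$ of $\left(\begin{smallmatrix}I&-\Sigma\\0&I\end{smallmatrix}\right)$. Now apply the chain rule to $g=f\circ(A\times\Phi)$, and use (a) and the invariance of $\nu$.
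\end{proof}

Define $H_t^0(y,z)=(y+te,z)$ and, for $k\ge1$,
\begin{equation}\label{eq:H}
H_t^k=T^{-k}\circ H^0_{N^{-2k}t}\circ T^k .
\end{equation}
For each $k$, this is a flow in $t$. It sends $y$ to $y+te$ and, for each fixed $y$, acts on $z$ by a $\mu$-preserving diffeomorphism. The next lemma shows that it is close to $H^0_t$, uniformly in $k$.

\begin{lemma}[Finite-time stable flows]\label{lem:stable}
Let $C_0$ be large enough. There is a number $\delta=CB\sqrt d\,\Omega/N\le1/\Omega$ such that, for all $k\ge0$ and $t\in\R$,
\[
H_t^k(y,z)=(y+te,\;z+u_t^k(y,z))\qquad\text{with}\qquad\|u_t^k\|_{C^1}\le\frac{\delta|t|}{2\pi} .
\]
\end{lemma}

\begin{proof}
We use induction on $k$, starting from $u_t^0=0$. Put $t'=N^{-2}t$. The relation $T\circ H_t^{k+1}=H_{t'}^k\circ T$ shows that
\[
u_t^{k+1}=\Phi^{-1}(\Phi(z)+\eta)-z,\qquad \eta=\xi(Ay)-\xi(Ay+t'e)+u_{t'}^k\circ T .
\]
We have $\|A\|\le CN$ and $\|DT\|\le C\Omega N$, and the induction hypothesis gives $\|u_{t'}^k\|_{C^1}\le|t'|$. Hence
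\[
|\eta|\le(\sqrt d\,\Omega+1)|t'|,\qquad\|D\eta\|\le C\Omega N|t'|=C\Omega|t|/N .
\]
Lemma~\ref{lem:flow}(b) gives $\|u_t^{k+1}\|_{C^1}\le C'B\sqrt d\,\Omega|t|/N$, with $C'$ universal and independent of $k$. Take $\delta=2\pi C'B\sqrt d\,\Omega/N$. By \eqref{eq:adm}, $\delta\le1/\Omega$ once $C_0\ge2\pi C'$.
\end{proof}

\section{Chaotic Refreshment: The Dissipation Inequality}\label{app:diss}

Fix $k\ge0$ and write $u_t=u_t^k$. No constant will depend on $k$. For $G\in\mathcal C$ and $t\in[0,2\pi]$, define
\[
J_t=K^{-1}\circ H_t^k,\qquad G_t=G\circ J_t,\qquad\cR G=\E_tG_t .
\]
Each $J_t$ preserves $\nu$, so $\cR$ is a contraction on $L^2(\nu)$. Explicitly,
\[
J_t(y,z)=\big(y+te,\;z+u_t(y,z)-\xi(y+te)\big).
\]
The chain rule and Lemma~\ref{lem:stable} give
\begin{equation}\label{eq:chain}
\|\nabla_zG_t-(\nabla_zG)\circ J_t\|\le\delta[G],\qquad\|\nabla_+G_t\|\le C\Omega[G].
\end{equation}
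Put $\epsilon=\Omega^{-1/10}$, so that $\delta\le\epsilon$. Resampling $\theta$ would remove all dependence on $\theta$. We first show that $\cR$ nearly does so.

\begin{lemma}[Averaging]\label{lem:avg}
For every $i$ and every $G\in\mathcal C$, we have $\|\partial_{\theta_i}\cR G\|\le C\epsilon[G]$.
\end{lemma}

\begin{proof}
Write $\partial=\partial_{\theta_i}$, $\partial^+=\partial_i^+$ and $\alpha_t=\sin(y_{i1}+t)$. By the chain rule,
\[
\partial^+G_t=(\partial^+G)\circ J_t+\Omega\alpha_t\,(\partial G)\circ J_t+\partial^+u_t\cdot(\nabla_zG)\circ J_t .
\]
Using \eqref{eq:chain} and $\Omega\delta\le1$, we obtain
\begin{equation}\label{eq:transport}
\partial^+G_t=\Omega\alpha_t\,\partial G_t+S_t,\qquad\|S_t\|\le C[G],\qquad\|\partial G_t\|\le2[G].
\end{equation}
We must bound $\|\partial\cR G\|^2=\E_t\E_s\langle\partial G_t,\partial G_s\rangle$. Fix $\beta\in(0,1]$ and set
\[
\Delta=\alpha_t-\alpha_s,\qquad\omega=\frac{\Delta}{\beta^2+\Delta^2},\qquad\gamma=\frac{\beta^2}{\beta^2+\Delta^2}.
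\]
For fixed $t,s$, these are functions of $y_{i1}$ alone. They satisfy $1=\omega\Delta+\gamma$, $|\omega|\le1/\beta$ and $|\partial^+\omega|\le2/\beta^2$.

\emph{The term $\omega\Delta$.} Integrating by parts in $y_i$ and then in $\theta_i$ gives
\[
\int\omega\,(\partial^+G_t\,\partial G_s-\partial G_t\,\partial^+G_s)\,d\nu=-\int(\partial^+\omega)\,G_t\,\partial G_s\,d\nu .
\]
The identity extends from smooth to $C^1$ functions by mollifying in the torus variables. On the right we may replace $G_t$ by $G_t-\Pi_iG_t$, because $\Pi_i\partial G_s=0$. By \eqref{eq:wirt}, the right side is then at most $C\beta^{-2}[G]^2$ in absolute value. Substituting \eqref{eq:transport} on the left yields
\[
\Omega\,\Big|\int\omega\Delta\,\partial G_t\,\partial G_s\,d\nu\Big|\le C(\beta^{-1}+\beta^{-2})[G]^2 .
\]

\emph{The term $\gamma$.} For every $a\in\R$ and $b>0$, the set $\{s\in\T:|a-\sin s|\le b\}$ has measure at most $C\sqrt b$. Also, $\gamma>\lambda$ implies $|\Delta|\le\beta/\sqrt\lambda$. Hence, uniformly in $t$ and $y$,
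\[
\E_s\gamma\le\int_0^1C(\beta/\sqrt\lambda)^{1/2}\,d\lambda\le C\sqrt\beta .
\]
Since $\gamma$ is symmetric in $(t,s)$,
\[
\E_t\E_s\int\gamma\,|\partial G_t||\partial G_s|\,d\nu\le\E_t\int(\E_s\gamma)\,|\partial G_t|^2d\nu\le C\sqrt\beta\,[G]^2 .
\]

Together, the two bounds give $\|\partial\cR G\|^2\le C(\sqrt\beta+\Omega^{-1}\beta^{-2})[G]^2$. Choose $\beta=\Omega^{-2/5}$.
\end{proof}

\begin{lemma}[Comparison with resampling]\label{lem:comp}
For every $G\in\mathcal C$,
\begin{align}
\|\cR G\|&\le\|\Pi G\|+C\sqrt d\,\epsilon[G],\label{eq:c1}\\
\|G-\Pi G\|&\le\big(\|G\|^2-\|\cR G\|^2\big)^{1/2}+C\sqrt d\,\epsilon[G].\label{eq:c2}
\end{align}
\end{lemma}

\begin{proof}
Let $G_t^0=G\circ K^{-1}\circ H_t^0$. The map $G\mapsto G_t^0$ is an isometry that commutes with $\Pi$ and with $\nabla_z$. Moreover, $G_t(y,z)=G_t^0(y,z+u_t(y,z))$.

We may assume $C_0\ge4$, so that $\delta\le1/(4d)$. For fixed $y$ and $\lambda\in[0,1]$, the map $z\mapsto z+\lambda u_t(y,z)$ is a diffeomorphism of $Z$. Its Jacobian determinant is at least $(1-\delta)^{2d}\ge1/2$, and it changes $U$ by at most $\sqrt d\,\delta\le\log2$. Composition with it therefore has norm at most $2$ on $L^2(\mu)$. Integrating the derivative in $\lambda$ gives
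\[
\|G_t-G_t^0\|\le2\delta[G].
\]
By \eqref{eq:wirt} and Lemma~\ref{lem:avg}, we also have $\|(I-\Pi)\cR G\|\le C\sqrt d\,\epsilon[G]$.

Now \eqref{eq:c1} follows from $\|\Pi\cR G\|\le\E_t\|\Pi G_t\|\le\|\Pi G\|+2\delta[G]$. For \eqref{eq:c2}, write
\[
\|(I-\Pi)G\|=\|(I-\Pi)G_t^0\|\le\|G_t^0-G_t\|+\|G_t-\cR G\|+\|(I-\Pi)\cR G\| .
\]
Average over $t$, and use $\E_t\|G_t-\cR G\|^2=\|G\|^2-\|\cR G\|^2$.
\end{proof}

We now define one averaged step and a seminorm:
\[
\mathcal M_kg=\E_t\big[g\circ T^{-1}\circ H_t^k\big],\qquad
Q(g)=\|\nabla_xg\|+\sigma^{-2}\|\nabla_\theta g\|+N^{-1}\|\nabla_+g\| .
\]

\begin{proposition}[Dissipation]\label{prop:diss}
There are universal constants $\sigma,c_0,c_1\in(0,1)$ and $C_0$ with the following property. For admissible parameters, the energy $\mathcal E(g)=\|g\|^2+c_1Q(g)^2$ satisfies
\[
\mathcal E(\mathcal M_kg)+c_1Q(\mathcal M_kg)^2\le\mathcal E(g)\qquad\text{for all }g\in\mathcal C,\ k\ge0 .
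\]
\end{proposition}

\begin{proof}
Let $\sigma\in(0,1)$, and let $C_\sigma$ denote constants that depend only on $\sigma$. Put $f=g\circ(A\times\Phi)^{-1}$. Then $\mathcal M_kg=\cR f$ and $\|f\|=\|g\|$. By \eqref{eq:expand} and Lemma~\ref{lem:flow}(c), $[f]\le CQ(g)$. Let $\mathcal D=(\|g\|^2-\|\cR f\|^2)^{1/2}$.

\emph{Step 1: derivatives in $\theta$ and $y$.} Lemma~\ref{lem:avg} and \eqref{eq:chain} give
\begin{equation}\label{eq:s1}
\sigma^{-2}\|\nabla_\theta\cR f\|+N^{-1}\|\nabla_+\cR f\|\le\big(C_\sigma\sqrt d\,\epsilon+C\Omega/N\big)Q(g).
\end{equation}

\emph{Step 2: derivatives in $x$.} By \eqref{eq:chain}, $\|\nabla_x\cR f\|\le\|\cR\nabla_xf\|+C\epsilon Q(g)$. Define
\[
a_i=\frac{\sin\theta_i}{\sigma^2+\sin^2\theta_i},\qquad b_i=\frac{\sigma^2}{\sigma^2+\sin^2\theta_i},\qquad E=\nabla_\theta f-\Sigma\nabla_xf .
\]
Since $a_i\sin\theta_i+b_i=1$,
\[
\partial_{x_i}f=-a_iE_i+b_i\,\partial_{x_i}f+a_i\,\partial_{\theta_i}f .
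\]
We apply $\cR$ to these three terms in turn.

For the first term, $|a_i|\le1/(2\sigma)$ and Lemma~\ref{lem:flow}(c) give
\begin{equation}\label{eq:s2}
\Big(\sum_i\|\cR(a_iE_i)\|^2\Big)^{1/2}\le\big(\sigma/2+Cc_0/\sigma\big)Q(g).
\end{equation}

For the second term, write $b_i=b(\theta_i)$. The function $b$ is smooth, takes values in $[0,1]$, and has mean $\sigma/\sqrt{1+\sigma^2}\le\sigma$. By Lemma~\ref{lem:stable}, $b_i\circ J_t$ is within $C_\sigma\delta$ of $b(\theta_i-\Omega\cos(y_{i1}+t))$. Expand $b$ in its absolutely convergent Fourier series, and use the Bessel function bound $|\E_te^{\sqrt{-1}\,\lambda\cos t}|\le C|\lambda|^{-1/2}$. At every point, this gives
\[
\E_t(b_i^2\circ J_t)\le\E_t(b_i\circ J_t)\le\sigma+C_\sigma\Omega^{-1/2}.
\]
Cauchy--Schwarz in $t$ and the invariance of $\nu$ then yield
\begin{equation}\label{eq:s3}
\Big(\sum_i\|\cR(b_i\partial_{x_i}f)\|^2\Big)^{1/2}\le\big(C\sqrt\sigma+C_\sigma\epsilon\big)Q(g).
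\end{equation}

For the third term, let $a_i'=\partial_{\theta_i}a_i$, $F_i=a_i(f-\Pi_if)$ and $\tilde F_i=a_i'(f-\Pi_if)$. Then
\[
a_i\,\partial_{\theta_i}f=\partial_{\theta_i}F_i-\tilde F_i ,
\]
and $[F_i]+[\tilde F_i]\le C_\sigma[f]$ by \eqref{eq:wirt}. Lemma~\ref{lem:avg}, \eqref{eq:chain} and \eqref{eq:c1} give
\[
\|\cR\partial_{\theta_i}F_i\|\le C_\sigma\epsilon[f],\qquad\|\cR\tilde F_i\|\le\|\Pi\tilde F_i\|+C_\sigma\sqrt d\,\epsilon[f].
\]
Each $a_i'$ has mean zero and depends only on $\theta_i$. Therefore $\Pi\tilde F_i=\Pi(a_i'(f-\Pi f))$, and $a_1',\dots,a_d'$ are orthogonal in $L^2(\T^d)$. Bessel's inequality in $\theta$, followed by \eqref{eq:c2}, gives
\[
\Big(\sum_i\|\Pi\tilde F_i\|^2\Big)^{1/2}\le C_\sigma\|f-\Pi f\|\le C_\sigma\mathcal D+C_\sigma\sqrt d\,\epsilon[f].
\]
Consequently,
\begin{equation}\label{eq:s4}
\Big(\sum_i\|\cR(a_i\partial_{\theta_i}f)\|^2\Big)^{1/2}\le C_\sigma\mathcal D+C_\sigma d\,\epsilon\,Q(g).
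\end{equation}

\emph{Step 3: choice of constants.} Adding \eqref{eq:s1}--\eqref{eq:s4}, we get
\[
Q(\cR f)\le C_\sigma\mathcal D+\big(C\sqrt\sigma+Cc_0/\sigma+C_\sigma d\,\epsilon+C\Omega/N\big)Q(g).
\]
By \eqref{eq:adm}, $d\epsilon\le C_0^{-1/10}$ and $\Omega/N\le1/C_0$. Choose first $\sigma$, then $c_0$, and then $C_0$, so that the factor in front of $Q(g)$ is at most $1/2$. Then $Q(\cR f)\le\frac12Q(g)+C_1\mathcal D$ for a universal $C_1\ge1$, and so
\[
Q(\cR f)^2\le\tfrac12Q(g)^2+2C_1^2\big(\|g\|^2-\|\cR f\|^2\big).
\]
Set $c_1=1/(4C_1^2)$ and multiply by $2c_1$.
\end{proof}

\section{Ergodicity and Rates: Proofs of Theorems~\ref{thm:erg} and~\ref{thm:rate}}\label{app:main}

Call $g$ \emph{centered} if $\int g(y,z)\,\mu(dz)=0$ for every $y$. For fixed $y$, the maps $T$ and $H_t^k$ preserve $\mu$. Hence $\mathcal M_k$ maps centered functions to centered functions. It increases neither the $L^2$ norm nor the supremum norm.

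Fix a horizon $n$ and a centered $g_0\in\mathcal C$, and define
\begin{equation}\label{eq:seq}
g_j=\mathcal M_{n-j}\,g_{j-1},\qquad j=1,\dots,n.
\end{equation}
Let $\varphi\in L^2(\nu)$ and $k=n-j$. Changing variables by $H_t^k$ and by $T$, and using \eqref{eq:H}, we find
\begin{equation}\label{eq:insert}
\langle\varphi\circ T^k,g_j\rangle=\E_t\big\langle\varphi\circ H^0_{-N^{-2k}t}\circ T^{k+1},\,g_{j-1}\big\rangle .
\end{equation}
If $\varphi$ depends only on $z$, then $\varphi\circ H_t^0=\varphi$. In that case \eqref{eq:insert} telescopes to the exact identity
\begin{equation}\label{eq:exact}
\langle\varphi\circ T^n,g_0\rangle=\langle\varphi,g_n\rangle .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:erg}]
Since $\mathcal C$ is dense in $L^2(\nu)$, it suffices to check mixing for $\varphi,g\in\mathcal C$. Write $\bar g(y)=\int g(y,z)\,\mu(dz)$, and define $\bar\varphi$ likewise. Because $A$ is mixing,
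\[
\langle\varphi\circ T^n,\bar g\rangle=\langle\bar\varphi\circ A^n,\bar g\rangle\to\int\varphi\,d\nu\int g\,d\nu .
\]
It remains to show that $\langle\varphi\circ T^n,g_0\rangle\to0$ for the centered function $g_0=g-\bar g$.

Proposition~\ref{prop:diss} gives $c_1\sum_{j=1}^nQ(g_j)^2\le\mathcal E(g_0)$. So for $n\ge2$ there is $j=j(n)\le n/2$ with
\[
\|\nabla_zg_j\|^2\le\frac{\mathcal E(g_0)}{c_1\lfloor n/2\rfloor}.
\]
Let $\mathcal K\subset Z$ be the product of a closed ball and $\T^d$. On $\mathcal K$, the density of $\mu$ is bounded above and below, so a Poincar\'e inequality holds there with some finite constant $C_{\mathcal K}$. For each $y$, bound the variance of $g_j(y,\cdot)$ by its mean square distance from its average over $\mathcal K$. This gives
\[
\|g_j\|^2\le C_{\mathcal K}\|\nabla_zg_j\|^2+4\mu(Z\setminus\mathcal K)\sup|g_0|^2 .
\]
Letting first $n$ and then $\mathcal K$ grow shows that $\|g_{j(n)}\|\to0$.

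Since $\varphi$ is Lipschitz, there is a finite $C_\varphi$ with $\sup|\varphi\circ H^0_{-N^{-2k}t}-\varphi|\le C_\varphi N^{-2k}$ for $t\in[0,2\pi]$. Apply \eqref{eq:insert} to the first $j(n)$ steps, in which $k\ge n/2$. We obtain
\[
|\langle\varphi\circ T^n,g_0\rangle|\le\|\varphi\|\,\|g_{j(n)}\|+C_\varphi\,nN^{-n}\|g_0\|\to0 .
\]
So $T$ is mixing. Claim (i) is Birkhoff's theorem. Claim (ii) is its $L^1$ form, applied to $T^{-1}$ and $dq_0/d\nu$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ode}]
The vector field is well defined across the gluing, because $b_1$ and $b_2$ vanish near $s=0$ and $s=1$. For fixed $(y,s)$, its $z$-component preserves $\mu$, and the gluing preserves volume. So the product measure is invariant. Every orbit returns to the section $s=1$ after unit time, and the return map is $T$. The flow is thus a suspension of an ergodic map, and is ergodic.
\end{proof}

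\begin{proof}[Proof of Theorem~\ref{thm:rate}]
For centered $g$, tensorization of the Poincar\'e inequality gives $\|g\|^2\le\Lambda\|\nabla_xg\|^2+\|\nabla_\theta g\|^2$. Hence $\mathcal E(g)\le(\Lambda+2)Q(g)^2$. By Proposition~\ref{prop:diss},
\[
\mathcal E(g_j)\le\Big(1+\frac{c_1}{\Lambda+2}\Big)^{-1}\mathcal E(g_{j-1})\le e^{-1/\tau}\mathcal E(g_{j-1}),\qquad\tau=\frac{2(\Lambda+2)}{c_1}.
\]
Let $g\in\mathcal C$ depend only on $x$, and take $g_0=g-\int g\,dp$. Then $\mathcal E(g_0)\le\|g\|_h^2$, and \eqref{eq:exact} gives
\begin{equation}\label{eq:corr}
|\langle\varphi\circ T^n,g_0\rangle|\le e^{-n/(2\tau)}\,\|\varphi\|\,\|g\|_h\qquad\text{for all }\varphi\in L^2(p).
\end{equation}
By density, this extends to all $g\in H^1(p)$.

For $g=\rho$, the left side of \eqref{eq:corr} is $|\E\varphi(x_n)-\int\varphi\,dp|$. Taking the supremum over $\|\varphi\|\le1$ proves \eqref{eq:r1}. Taking $\varphi=g_0$ instead gives
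\[
\Big\|\frac1n\sum_{j<n}g_0\circ T^{\pm j}\Big\|^2\le\frac2n\sum_{k\ge0}e^{-k/(2\tau)}\|g\|_h^2\le\frac{2(1+2\tau)}n\|g\|_h^2\le\frac{6\tau}n\|g\|_h^2 .
\]
With the plus sign, this is \eqref{eq:r3}. With the minus sign and $g=\rho$, it is \eqref{eq:r2}, because $d\bar q_n/d\nu=\frac1n\sum_{j<n}\rho\circ T^{-j}$.
\end{proof}

\section{General Targets: Proof of Theorem~\ref{thm:general}}\label{app:general}

\begin{proof}[Proof of (i)]
We have $R_1\ge2$ and $R_{j+1}\ge2R_j$, so the series and its derivatives converge locally uniformly. The radial profile of $\psi$ has positive derivative and tends to infinity. Hence $\psi$ is a smooth diffeomorphism, and
\[
\det D\psi(v)=\Big(\sum_j(R_j^2+|v|^2)^{-1/2}\Big)^{d-1}\sum_jR_j^2(R_j^2+|v|^2)^{-3/2}.
\]
Every summand $F$ in these two sums is positive and satisfies $\|\nabla^kF\|\le CF$ for $k\le3$. The sums inherit this bound. So $\log\det D\psi$ has bounded derivatives of orders one to three.

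Suppose $R_j\le|v|<R_{j+1}$ with $j\ge1$. Then $|\psi(v)|\le j+\sum_{l>j}|v|/R_l\le j+2$. For $k=1,2,3$,
\[
\|D^k\psi(v)\|\le C\sum_l\frac1{\max\{R_l,|v|\}}\le\frac{C(j+1)}{R_j}\le\frac C{\Gamma(j+2)} .
\]
Each term in the chain rule for a derivative of $U\circ\psi$ contains one derivative of $U$ and at least one derivative of $\psi$. These terms are therefore bounded on $|v|\ge R_1$. They are bounded on $|v|\le R_1$ by continuity. Thus $U_\psi$ satisfies Assumption~\ref{ass}. Since $\psi$ pushes the density proportional to $e^{-U_\psi}$ forward to $p$, Theorem~\ref{thm:erg} transfers to $T_\psi$.
\end{proof}

\begin{proof}[Proof of (ii)]
Put $s=(1+|v|^2/R^2)^{1/2}$. The symmetric matrix $D\psi$ has the eigenvalue $s^{-1/2}$ with multiplicity $d-1$, and the radial eigenvalue $s^{-1/2}(1+s^{-2})/2$. For $k=1,2,3$, differentiation gives
\[
\|D^k\psi\|\le CR^{1-k}s^{1/2-k},\qquad\|\nabla^k\log\det D\psi\|\le CdR^{-k}.
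\]
Also, $|\nabla U(\psi(v))|\le LRs^{1/2}$ and $d/R^2\le L$. By the chain rule,
\[
|\nabla U_\psi|\le CLR,\qquad\|\nabla^2U_\psi\|\le CL,\qquad\|\nabla^3U_\psi\|\le C\big(\sup\|\nabla^3U\|+L/R\big).
\]
Since $LR^2\ge1$, the choice $h=c/(LR)$ satisfies \eqref{eq:adm}.

It remains to bound the Poincar\'e constant in the variable $v$. For the rest of this proof, norms are in $L^2(p)$. Let $\omega(x)=(1+|x|^2/R^2)^{1/2}$. Given $F\in C_c^\infty(\R^d)$, choose $a\in\R$ so that $G=(F-a)/\omega$ has mean zero under $p$. Strong convexity and integration by parts give
\[
m\|xG\|^2\le\int(x\cdot\nabla U)G^2dp=d\|G\|^2+2\int G\,x\cdot\nabla G\,dp\le d\|G\|^2+\frac m2\|xG\|^2+\frac2m\|\nabla G\|^2 .
\]
Since $\|G\|^2\le\|\nabla G\|^2/m$, we get $\|xG\|^2\le6d\,\|\nabla G\|^2/m^2$. Therefore
\[
\|F-a\|^2=\|G\|^2+\|xG\|^2/R^2\le\frac2m\|\nabla G\|^2 .
\]
Next, $|\nabla(1/\omega)|\le1/R$ gives $\|\nabla G\|\le\|\nabla F/\omega\|+\|F-a\|/R$. As $\sqrt{2/m}/R\le1/2$, we conclude that
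\[
\mathrm{Var}_p(F)\le\|F-a\|^2\le\frac8m\|\nabla F/\omega\|^2 .
\]
At $x=\psi(v)$ we have $\omega^2=s+1-1/s\ge s$, so every eigenvalue of $D\psi$ is at least $1/(2\omega)$. Hence the density proportional to $e^{-U_\psi}$ has Poincar\'e constant at most $32/m$.

Theorem~\ref{thm:rate} now applies with $\tau\le C(1+L^2R^2/m)\le C\kappa^2d$. The $\chi^2$-divergence is invariant under $\psi$. Since $\|D\psi\|\le1$, passing from $x$ to $v$ does not increase $\|\cdot\|_h$. So the three bounds hold in the original variable.
\end{proof}

\section{Numerical Integration: Proof of Proposition~\ref{prop:euler}}\label{app:euler}

\begin{proof}
We return to the normalization $h=1$. By approximation, we may assume $\rho\in\mathcal C$. Let $\tilde\Phi$ be the $\ell$-fold composition of $z\mapsto z+V(z)/\ell$. We have $|V|\le\sqrt d$, $\|DV\|\le2$ and $\|D^2V\|\le CB$. So for $\ell\ge4$ each Euler step is a diffeomorphism, and the discrete Gr\"onwall inequality gives Lemma~\ref{lem:flow}(a) for $\tilde\Phi$. The standard Euler error bound, applied to the ODE and its variational equation, gives
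\[
\|\tilde\Phi-\Phi\|_{C^1}\le CB\sqrt d/\ell .
\]
Define $\tilde T$ and $\tilde H_t^k$ from $\tilde\Phi$ as before. The proofs of Lemma~\ref{lem:flow}(b) and Lemma~\ref{lem:stable} use only the bounds in Lemma~\ref{lem:flow}(a). They therefore apply to these maps as well, and we take the universal constants large enough for both cases.

Put $\Psi_{j,t}=H_{-t}^{n-j}\circ T$ and $\tilde\Psi_{j,t}=\tilde H_{-t}^{n-j}\circ\tilde T$. Starting from $\tilde q_0=q_0$, define
\[
q_j=\E_t(\Psi_{j,t})_\#q_{j-1},\qquad\tilde q_j=\E_t(\tilde\Psi_{j,t})_\#\tilde q_{j-1}.
\]
Then $q_j=(1+g_j)\nu$, where $g_j$ is given by \eqref{eq:seq} with $g_0=\rho-1$. For every function $\varphi$ of $x$, we have $\varphi\circ\tilde T^k\circ\tilde H_t^k=\varphi\circ\tilde T^k$. So $\tilde q_n$ has $x$-marginal $\mathrm{Law}(\tilde x_n)$, and likewise $q_n$ has $x$-marginal $\mathrm{Law}(x_n)$. Markov kernels contract total variation, hence
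\begin{equation}\label{eq:tel}
\mathrm{TV}\big(\mathrm{Law}(\tilde x_n),\mathrm{Law}(x_n)\big)\le\sum_{j=1}^n\E_t\,\mathrm{TV}\big((\Psi_{j,t}^{-1}\circ\tilde\Psi_{j,t})_\#q_{j-1},\,q_{j-1}\big).
\end{equation}

By Lemma~\ref{lem:stable}, $H_t^k\circ\tilde H_{-t}^k(y,z)=(y,z+u')$ with $\|u'\|_{C^1}\le3\delta$. Consequently $\Psi_{j,t}^{-1}\circ\tilde\Psi_{j,t}(y,z)=(y,z+u)$, where
\[
u=\Phi^{-1}(\Phi(z)+\eta)-z,\qquad\eta=\tilde\Phi-\Phi+u'\circ\tilde T .
\]
Apply Lemma~\ref{lem:flow}(b) with $y$ held fixed. This gives
\[
|u|+\|D_zu\|\le\alpha,\qquad\alpha=CB^2\sqrt d\,\Big(\frac1\ell+\frac\Omega N\Big).
\]
We may assume $\alpha\le1/(4d)$, since otherwise the claimed bound is trivial. Let $F$ be the Lebesgue density of $q_{j-1}$. By a change of variables, the total variation distance in the $j$th term of \eqref{eq:tel} equals
\[
\frac12\int\big|F(y,z+u)\det(I+D_zu)-F(y,z)\big|\,dy\,dz\le C\alpha\Big(d+\int|\nabla_zF|\,dy\,dz\Big).
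\]
For the inequality, we used $|\det(I+D_zu)-1|\le Cd\alpha$ and interpolated along $z+\lambda u$, whose Jacobian determinant is at least $1/2$. Finally, $|\nabla U|\le\sqrt d$ and Proposition~\ref{prop:diss} give
\[
\int|\nabla_zF|\,dy\,dz\le\sqrt d+\|\nabla_zg_{j-1}\|\le\sqrt d+C\|\rho\|_h .
\]
Sum over $j$, and add the bound $\mathrm{TV}(\mathrm{Law}(x_n),p)\le e^{-n/(2\tau)}\|\rho\|_h$ that follows from \eqref{eq:r1}.
\end{proof}

\end{document}
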